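\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Rotational Invariance in Clustering Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mitra showed that well-separated mixtures of Bernoulli distributions can be clustered by a rotationally invariant algorithm. We determine, up to logarithmic factors, when this invariance costs nothing statistically. Consider $m$ samples in $\{0,1\}^n$ whose entries have arbitrary unknown means of order $\sigma^2$, where $\mathrm{polylog}(m)/m\le\sigma^2\le 1/4$. If $n\sigma^2\le cm/\log^5 m$, the samples can be reconstructed from their inner products, up to the order of the coordinates. Every clustering algorithm can then be made rotationally invariant, with no separation assumption. If $n\sigma^2\ge Cm\log m$, there is a mixture that can be clustered with $99\%$ accuracy, but on which no invariant algorithm reaches $51\%$. For constant $\sigma$ we locate the threshold at $n=\Theta(m\log m)$. The main tool is a dimension-free structure theorem for additive maps between Boolean cubes. It also gives an optimal rank bound for the near-invariance problem of Aaronson and Nguyen.
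\end{abstract}

\section{Introduction}

This paper determines how much a clustering algorithm for discrete data gives up by ignoring the coordinate system. The answer depends on how the number of ones in a sample compares with the number of samples. Up to logarithmic factors, nothing is lost while the first number is the smaller one, and everything can be lost once it is the larger.

We are given $m$ samples from a mixture of Bernoulli product distributions on $\{0,1\}^n$, and want to know which component produced each sample. Call an algorithm \emph{geometric} if rotating all samples by a common orthogonal matrix does not affect its output. McSherry's algorithm \cite{mcsherry} is not geometric, since its final step projects onto indicator vectors of sets of coordinates. He conjectured that such steps can be avoided. Mitra \cite{mitra} confirmed this with a geometric algorithm that succeeds when the $k$ centers have entries at most $\sigma^2$ and satisfy
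\begin{equation}\label{eq:mitra}
\|\mu_r-\mu_s\|^2\ \gtrsim\ \frac{k\sigma^2}{w_{\min}}\Big(1+\frac nm+\log m\Big),
\end{equation}
where $w_{\min}$ is the smallest mixing weight.

That result concerns one algorithm under one separation condition. The underlying question is whether coordinates are \emph{ever} needed. They certainly seem useful. An algorithm that sees them can reweight features, discard the uninformative ones, or compute likelihoods. A geometric algorithm sees only the inner products between samples, and when $n>m$ linear algebra cannot recover the coordinates from these.

We show that the coordinates can nevertheless be recovered until $n$ is about $m/\sigma^2$. For sparse data this is nearly quadratic in $m$. The reconstruction needs no knowledge of the centers, the labels or $k$. Beyond this dimension we show that geometric algorithms are strictly weaker than general ones. The results concern information: our reconstruction is an exhaustive search, and our lower bound holds for any running time.

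Here is the idea of the reconstruction. Let $X$ be the first half of the samples and $Y$ a rival Boolean matrix with the same inner products. The rival must explain each later sample $x$ by a Boolean vector $y$ with $Y^Ty=X^Tx$. The map $x\mapsto y$ preserves relations $x_1+x_2=x_3+x_4$. We prove that any such map, if defined on a $2^{-h}$ fraction of a cube, simply copies coordinates on a $2^{-O(h)}$ fraction. It follows that a rival with $s$ errors per column explains a new sample with probability only about $e^{-s}$. There are too few rivals for any of them to explain $m/2$ new samples.

Section~\ref{sec:model} gives the model, the results and related work. Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:analysis} contains the proofs.

\section{Model}\label{sec:model}

The data is a matrix $A\in\{0,1\}^{n\times m}$ whose columns are the samples and whose rows are the features. Its entries are independent. In a mixture we condition on the labels, and each column of $E(A)$ is one of the centers. Our positive result does not need this structure. It uses only the following assumption.

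\medskip
\noindent\textbf{Density condition:} For a constant $\kappa\in(0,1]$ and some $\sigma^2\le 1/4$,
\begin{equation}\label{eq:density}
\kappa\sigma^2\le E(A_{il})\le\sigma^2\qquad\text{for all } i,l.
\end{equation}

Exact reconstruction needs some lower bound on the randomness. For example, the rows $\{110,101,011,000\}$ and the rows $\{111,100,010,001\}$ give the same inner products.

Two real $n\times m$ matrices differ by an orthogonal map of $\mathbb R^n$ exactly when they have the same Gram matrix. So a geometric algorithm is a possibly randomized function of $n$ and $G=A^TA$. We compare geometric algorithms with \emph{symmetric} ones, which may use the coordinates in any way that does not depend on their order. All asymptotics are as $m\to\infty$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:density} and one of the following.
\begin{itemize}
\item[\rm(S)] $\sigma^2\ge C\log^5m/m$ and $n\le cm/(\sigma^2\log^5m)$, where $c,C>0$ depend only on $\kappa$.
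\item[\rm(D)] $\sigma$ is fixed and $n\le cm\log m$, where $c>0$ depends only on $\kappa$ and $\sigma$.
\end{itemize}
Given $A^TA$, $n$, $\kappa$ and $\sigma$, the algorithm \textsc{Reconstruct} returns the multiset of rows of $A$ with probability $1-o(1)$, uniformly in $E(A)$.

Consequently, for every symmetric algorithm there is a geometric algorithm whose output distribution is within $o(1)$ of it in total variation, on all such instances.
\end{theorem}

In the converse, the labels are independent and uniform, and errors are counted up to exchanging the two labels.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ with the following property. Let $m$ be large, $\sigma^2\le1/4$, and $C/\sigma^2\le n\le e^{cm\sigma^2}$. There is a mixture with two centers $\mu_\pm\in[\sigma^2/2,\sigma^2]^n$, with $\|\mu_+-\mu_-\|^2\le C\sigma^2$, such that:
\begin{itemize}
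\item[\rm(a)] a symmetric algorithm misclassifies at most $\varepsilon m$ samples, with probability $1-o(1)$;
\item[\rm(b)] if $n\ge Cm\log m/\sigma^2$, every geometric algorithm misclassifies at least $(1/2-\varepsilon)m$ samples in expectation, even if it knows the centers.
\end{itemize}
\end{theorem}

The two theorems match up to a factor $O(\log^6m)$ in general, and up to a constant for fixed $\sigma$. Below the threshold they also show that a geometric algorithm clusters the mixture of Theorem~\ref{thm:lower} with error $\varepsilon$. Its separation is smaller than \eqref{eq:mitra} by a factor of order $n/m+\log m$.

Theorem~\ref{thm:main} rests on a statement about Boolean cubes. Call $\Phi:K\to\{0,1\}^b$ \emph{additive} if $x_1+x_2=x_3+x_4$ implies $\Phi(x_1)+\Phi(x_2)=\Phi(x_3)+\Phi(x_4)$ for all $x_1,\dots,x_4\in K$, with sums taken over the integers.

\begin{theorem}\label{thm:cube}
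There is an absolute constant $C$ with the following property. Let $h\ge1$, let $K\subseteq\{0,1\}^a$ have $|K|\ge2^{a-h}$, and let $\Phi:K\to\{0,1\}^b$ be additive. Then there is $K'\subseteq K$ with $|K'|\ge2^{a-Ch}$ on which every coordinate of $\Phi(x)$ is a constant, some $x_i$, or some $1-x_i$.
\end{theorem}

\begin{corollary}\label{cor:AN}
Let $h\ge1$, and let $Q$ be a real $b\times a$ matrix that maps at least a $2^{-h}$ fraction of $\{\pm1\}^a$ into $\{\pm1\}^b$. Then $\rank(Q-\Lambda)\le Ch$ for some $\{0,\pm1\}$ matrix $\Lambda$ with at most one nonzero entry in each row. This is optimal up to the constant, even for orthogonal $Q$.
\end{corollary}

\paragraph{Related Work.}
Seif and Chen \cite{seif} refined the analysis of Mitra's algorithm. Lower bounds for rotationally invariant algorithms are familiar in supervised learning \cite{ng,ghosh}. In our setting, Theorem~\ref{thm:main} rules out such a lower bound until $n$ is about $m/\sigma^2$.

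The recovery of a binary matrix from its Gram matrix has been studied with few features. Kueng and Tropp \cite{kueng} give an efficient method that needs $n=O(\sqrt m)$. For uniformly random entries and $n\le m-O(1)$, the row space already determines the rows, as Slawski, Hein and Lutsik \cite{slawski} observed using results going back to Odlyzko \cite{odlyzko}. Chen, Song, Tao and Zhang \cite{chen} give an efficient algorithm for random sparse samples, again with $n<m$. Bresler, Guo, Polyanskiy and Yao \cite{bgp,bgpy} allow $n>m$, for random rows of a fixed weight. Theorem~\ref{thm:main} allows $n\gg m$, rows of weight up to order $m$, and arbitrary unknown means. The last point is what clustering requires.

Aaronson and Nguyen \cite{an} asked which matrices map a non-negligible fraction of the cube into itself. For a fraction $n^{-O(1)}$ they showed that, after $O(n^{1-\varepsilon})$ rows and columns are deleted, the matrix is some $\Lambda$ plus a matrix of bounded rank with additive structure. Corollary~\ref{cor:AN} deletes nothing and applies to every fraction, including exponentially small ones. It does not recover their additive structure.

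We use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt}, and the standard passage from it to an affine map. The first half of Lemma~\ref{lem:conc} adapts an encoding argument of Rao and Yehudayoff \cite{ry}. Counting sparse low-rank matrices through sparse bases is an idea of Golovnev, Regev and Weinstein \cite{grw}.

\section{The Algorithm}\label{sec:algorithm}

The algorithm looks for a Boolean factorization of $G$ whose first half has a few properties that the true data has with high probability. These properties do not refer to $E(A)$.

By adding random rows, we may assume that $n$ is the largest integer allowed in (S) or (D). In particular $n\le m^2$. Put
\[
p=\sigma^2,\qquad d=np,\qquad M=\lfloor m/2\rfloor,\qquad \lambda(s)=\log(e^2n/s).
\]
The \emph{weight} $\|\cdot\|_0$ of a vector or matrix is its number of nonzero entries. The constants $C_0,\dots,C_3$ below are fixed in Lemma~\ref{lem:regular}. Let $w_0=C_0/p$, and let $\mathcal S$ be the set of numbers $4d\cdot2^{-j}$, $j\ge0$, that are at least $1/M$. For $s\in\mathcal S$ let
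\[
r(s)=\begin{cases}\lceil C_1(s+1/p)\log m\rceil&\text{in case (S)},\\
\lceil C_1(n^{1/3}+s\lambda(s)/\log n)\rceil&\text{in case (D)}.\end{cases}
\]
Then $r(s)\le M$ when $c$ is small and $C$ is large.

For a matrix $D$ with $n$ rows, let $\conc(D)=\max_t\Pr(D^T\xi=t)$, with $\xi$ uniform in $\{0,1\}^n$. A \emph{pattern} is a nonzero matrix $D\in\{-2,\dots,2\}^{n\times M}$. We single out two kinds.
\begin{itemize}
\item $D$ is \emph{flat} if every row and column has weight at most $\|D\|_0/(C_2\rank(D)\log m)$.
\item $D$ is \emph{concentrated} if $\conc(D)\ge2^{-h}$ and $\|D\|_0\ge C_3Mh\lambda(h)$ for some integer $h\in[n^{0.9},n]$.
\end{itemize}

\noindent\textbf{Regular matrices:} $W\in\{0,1\}^{n\times M}$ is \emph{regular} if the following hold, where $v$ ranges over the nonzero vectors in $\{-2,\dots,2\}^n$.
\begin{itemize}
\item[(R1)] Rows have weight in $[\kappa Mp/2,\,2Mp]$, any two rows differ in at least $\kappa Mp/2$ places, and columns have weight at most $2d$.
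\item[(R2)] If $s\in\mathcal S$ and $\|v\|_0\le8s+w_0$, then $v$ is not orthogonal to $r(s)$ consecutive columns.
\item[(R3)] If $w_0\le\|v\|_0\le8d$, then fewer than $M/2$ entries of $W^Tv$ lie in $\{0,1\}$.
\item[(R4)] If $v\in\{0,\pm1\}^n$ has sum $1$ and $3\le\|v\|_0\le8d$, then $W^Tv\notin\{0,1\}^M$.
\item[(R5)] For every flat pattern, and in case (D) every concentrated pattern, fewer than half of its nonzero positions are ones of $W$.
\end{itemize}
Taking $s=4d$ in (R2) shows that a regular $W$ satisfies
\begin{equation}\label{eq:inj}
W^Tv\ne0\qquad\text{for all nonzero }v\in\{-2,\dots,2\}^n\text{ with }\|v\|_0\le8d.
\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Reconstruct}(G,n)$}
\begin{algorithmic}[1]
\STATE Let $\bar n$ be the largest dimension allowed in (S) or (D)
\STATE Draw an $(\bar n-n)\times m$ matrix $R$ of independent Bernoulli$(\sigma^2)$ entries
\STATE Find $B\in\{0,1\}^{\bar n\times m}$ with $B^TB=G+R^TR$ whose first $M$ columns form a regular matrix (fail if there is none)
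\STATE \textbf{return} the multiset of rows of $B$, with the rows of $R$ removed
\end{algorithmic}
\end{algorithm}

To make a symmetric algorithm geometric, compute the Gram matrix of the input, call \textsc{Reconstruct}, and run the algorithm on the result.

\section{Analysis}\label{sec:analysis}

We use three known results. For random variables in $\F_2^N$, write $\mathrm d[Z;U]=H(Z'+U')-\frac12H(Z)-\frac12H(U)$, where $Z',U'$ are independent copies of $Z,U$.

\begin{theorem}[{\cite[Theorem 1.8]{ggmt}}]\label{thm:pfr}
For every random variable $Z$ in $\F_2^N$ there is a subspace $V$ such that $\mathrm d[Z;U_V]\le6\,\mathrm d[Z;Z]$, where $U_V$ is uniform on $V$.
\end{theorem}

The second is Odlyzko's observation \cite{odlyzko} that an affine subspace of codimension $\rho$ contains at most a $2^{-\rho}$ fraction of the cube. Thus
\begin{equation}\label{eq:odlyzko}
\conc(D)\ge2^{-h}\quad\Longrightarrow\quad\rank(D)\le h.
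\end{equation}
The third is Erd\H{o}s's inequality \cite{erdos}: a uniformly random subset sum of $f$ nonzero reals takes any given value with probability at most $\binom f{\lfloor f/2\rfloor}2^{-f}\le(1+f)^{-1/2}$.

\paragraph{Additive maps between cubes.}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
In this proof entropies and logarithms are in bits, and $\oplus$ is addition modulo $2$.

\emph{Step 1: the graph of $\Phi$ has small doubling modulo $2$.}
Let $x,x'$ be independent and uniform in $K$. Put $Z=(x,\Phi(x))$ and $Z'=(x',\Phi(x'))$. By additivity, $x+x'$ determines $\Phi(x)+\Phi(x')$, and $x-x'$ determines $\Phi(x)-\Phi(x')$. So $Z\oplus Z'$ is a function of $x+x'$ and also a function of $x-x'$. These two vectors together determine $(x,x')$, so submodularity gives
\[
H(x,x')+H(Z\oplus Z')\le H(x+x')+H(x-x').
\]
If $x_i$ has mean $q$, then $H(x_i+x_i')=2H(q)-2q(1-q)$ and $H(x_i-x_i')=H(2q(1-q))+2q(1-q)$. Both are at most $3/2$. Since $H(Z)=\log|K|\ge a-h$, we get $H(Z\oplus Z')\le3a-2H(Z)\le H(Z)+3h$. That is, $\mathrm d[Z;Z]\le3h$.

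\emph{Step 2: $\Phi$ is often affine over $\F_2$.}
Take $V$ from Theorem~\ref{thm:pfr} and let $\eta=H(Z\bmod V)$. Then $H(Z+U_V)=\eta+\log|V|$, and this is at least $\log|K|$. Also $\eta+\frac12(\log|V|-\log|K|)\le18h$. Hence $\eta\le36h$ and $|V|\le2^{36h}|K|$.

Some coset of $V$ therefore contains at least $2^{-36h}|K|$ points of the graph. These points have distinct projections to $\F_2^a$, so the projection $V\to\F_2^a$ has a kernel of size at most $2^{72h}$. The coset is thus covered by $2^{72h}$ graphs of affine maps. So $\Phi(x)=Tx\oplus t$, for some matrix $T$ and vector $t$ over $\F_2$, on a set $K_1\subseteq K$ of density $\alpha\ge2^{-109h}$ in the cube.

\emph{Step 3: $T$ often preserves disjointness.}
Now let $x,x'$ be uniform in the whole cube and let $S\subseteq[a]$ be uniformly random. Let $u$ and $v$ be the parts of $x\oplus x'$ inside and outside $S$. By two applications of Cauchy--Schwarz, the four points $x$, $x\oplus u$, $x\oplus v$, $x'$ all lie in $K_1$ with probability at least $\alpha^4$.

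Over the integers, $x+x'=(x\oplus u)+(x\oplus v)$. Suppose the four points lie in $K_1$ and $(Tu)_j=(Tv)_j=1$. Then $\Phi_j$ takes one value at $x$ and $x'$ and the other value at $x\oplus u$ and $x\oplus v$, which contradicts additivity. Therefore
\begin{equation}\label{eq:disjoint}
\Pr\big[(Tu)_j(Tv)_j=0\text{ for all }j\big]\ge\alpha^4 .
\end{equation}
The pairs $(u_i,v_i)$ are independent. They equal $00$, $10$, $01$ with probabilities $\frac12,\frac14,\frac14$.

\emph{Step 4: few rows of $T$ are complicated.}
Let $\rho\ge0$ be the largest integer for which there are a set $J$ of $\rho$ rows and disjoint sets $I_1,I_2$ of $\rho$ columns with $T_{J,I_1}$ and $T_{J,I_2}$ both invertible. For bits $y,z$ we have
\[
\mathbf 1[yz=0]=\tfrac14\big(3+(-1)^y+(-1)^z-(-1)^{y+z}\big).
\]
On the arguments $00,10,01,11$, let $\omega$ take the values $\frac34,\frac14,\frac14,\frac14$. Let $\phi(y,z)=E(-1)^{yu_i+zv_i}$, which takes the values $1,\frac12,\frac12,0$. Expanding the indicators for $j\in J$ bounds the probability in \eqref{eq:disjoint} by
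\[
\sum_{y,z\in\F_2^J}\ \prod_{j\in J}\omega(y_j,z_j)\prod_{i\in I_1}\phi\big((T_J^Ty)_i,(T_J^Tz)_i\big)\prod_{i\in I_2}\phi\big((T_J^Ty)_i,(T_J^Tz)_i\big).
\]
The map $y\mapsto(T_J^Ty)_{I_1}$ is a bijection, and so is the map for $I_2$. H\"older's inequality with exponents $3,3,3$ bounds the sum by
\[
\Big(\sum\omega^3\Big)^{\rho/3}\Big(\sum\phi^3\Big)^{2\rho/3}=\Big(\frac{30}{64}\cdot\frac{25}{16}\Big)^{\rho/3}\le(3/4)^{\rho/3}.
\]
Hence $\rho=O(h)$.

Fix $j\notin J$. For $e=1,2$, add rows from $J$ to row $j$ to obtain a vector $\tau_e$ that vanishes on $I_e$. For $i\notin I_e$, the submatrix with rows $J\cup\{j\}$ and columns $I_e\cup\{i\}$ is invertible exactly when $\tau_e(i)=1$. If both $\tau_1$ and $\tau_2$ had two nonzero entries outside $I_1\cup I_2$, we could increase $\rho$. So one of them has at most one.

It follows that on $K_1$, each $\Phi_j(x)$ is the sum modulo $2$ of at most one variable $x_i$ and a function of the $3\rho$ bits $(x_{I_1\cup I_2},\Phi_J(x))$. Let $K'\subseteq K_1$ be the set on which these bits take their most common value.
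\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:AN}]
Identify $\{\pm1\}$ with $\{0,1\}$. The map $x\mapsto Qx$ is additive, so Theorem~\ref{thm:cube} gives a $\Lambda$ such that $(Q-\Lambda)x$ is constant on a $2^{-Ch}$ fraction of the cube. Now apply \eqref{eq:odlyzko}.

For optimality, let $Q$ be a direct sum of $h$ orthogonal $4\times4$ blocks with entries $\pm\frac12$. Each block maps half of $\{\pm1\}^4$ to sign vectors. For any integer matrix $\Lambda$, the matrix $2(Q-\Lambda)$ has rank $h$ modulo $2$, and so has real rank at least $h$.
\end{proof}

\paragraph{The data is regular.}
From here through the proof of Theorem~\ref{thm:main}, $m$ is large, and implied constants depend only on $\kappa$, and on $\sigma$ in case (D). They do not depend on the constants $c,C$ of Theorem~\ref{thm:main}, which are chosen last. The next lemma is needed only in case (D).

\begin{lemma}\label{lem:conc}
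If $M\ge n/\log n$ and $n^{0.9}\le h\le n$, then at most $e^{O(Mh\lambda(h))}$ patterns have $\conc(D)\ge2^{-h}$.
\end{lemma}

\begin{proof}
Fix $K\subseteq\{0,1\}^n$ with $|K|\ge2^{n-h}$, and let $\xi$ be uniform in $K$. Call $u\in\{-2,\dots,2\}^n$ \emph{slow for $K$} if $\Pr(u\cdot\xi=t)\ge n^{-1/10}$ for some $t$. We first show that there are at most $e^{O(h\lambda(h))}$ slow vectors.

Let $q_i=\Pr(\xi_i=1\mid\xi_{<i})$, and call $i$ \emph{fair} if $q_i\in[\frac14,\frac34]$. The number $\beta_i=(\sqrt{q_i}+\sqrt{1-q_i})/\sqrt2$ is at most $1$, and is at most $2^{-1/25}$ if $i$ is unfair. The partial products of $\beta_i^{-1}(2\Pr(\xi_i\mid\xi_{<i}))^{-1/2}$ form a martingale with mean $1$. Also $\prod_i2\Pr(\xi_i\mid\xi_{<i})=2^n/|K|\le2^h$. So $E\prod_i\beta_i^{-1}\le2^{h/2}$. By Markov's inequality, there are at most $40h$ unfair indices, except with probability $2^{-h}$.

If the arguments of $f_0,f_1\in\mathbb C$ differ by $\psi$, then $|f_0-f_1|\ge(|f_0|+|f_1|)|\sin(\psi/2)|$. Hence
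\begin{align*}
|(1-q)f_0+qf_1|^2&=(1-q)|f_0|^2+q|f_1|^2-q(1-q)|f_0-f_1|^2\\
&\le\big((1-q)|f_0|^2+q|f_1|^2\big)\big(1-q(1-q)\sin^2(\psi/2)\big).
\end{align*}
Apply this to the conditional expectations of $\exp(\mathrm i\theta\sum_{j\ge i}u_j\xi_j)$ given $\xi_{<i}$ and $\xi_i=0,1$. Backward induction on $i$ gives
\begin{equation}\label{eq:ry}
\big|Ee^{\mathrm i\theta u\cdot\xi}\big|^2\le E\prod_i\Big(1-q_i(1-q_i)\sin^2\frac{\theta u_i+\varphi_i}2\Big),
\end{equation}
where $\varphi_i$ depends only on $\theta$, $\xi_{<i}$ and $u_{>i}$.

Let $\gamma=n^{-1/3}$ and let $\theta$ be uniform in $[0,2\pi)$. Call $(\theta,\xi)$ \emph{good} if $\xi$ has at most $40h$ unfair indices and $|\sin(j\theta/2)|\ge2\gamma$ for $j=1,\dots,4$. This fails with probability at most $2^{-h}+8\gamma$. Call $u$ \emph{exceptional} for a good pair if $|\sin((\theta u_i+\varphi_i)/2)|\ge\gamma$ for at most $h$ fair indices.

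For a good pair and given $u_{>i}$, at most one value of $u_i$ makes this sine smaller than $\gamma$ in absolute value. So an exceptional $u$ can be decoded from right to left, given those fair indices and the values of $u$ on them and on the unfair indices. Each good pair thus has at most $(en/h)^h5^{41h}$ exceptional vectors. If the pair is good and $u$ is not exceptional, the product in \eqref{eq:ry} is at most $e^{-3\gamma^2h/16}$.

For a slow $u$, Fourier inversion shows that the left side of \eqref{eq:ry} has mean at least $n^{-1/5}$ over $\theta$. So $u$ is exceptional with probability at least $n^{-1/5}-2^{-h}-8\gamma-e^{-3\gamma^2h/16}\ge1/n$. Double counting gives at most $n(en/h)^h5^{41h}=e^{O(h\lambda(h))}$ slow vectors.

Now suppose $D^T\xi=t$ on a $2^{-h}$ fraction of the cube. Let $K_l$ be the set of solutions of the first $l$ of these equations. Every $K_l$ has size at least $2^{n-h}$. So column $l$ is slow for $K_{l-1}$, with at most $O(h/\log n)$ exceptions. To specify $D$, give $t$, the positions of the exceptions, and then the columns in order. The number of choices is at most
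\[
(4n+1)^M\,2^M\,5^{O(hn/\log n)}\,e^{O(Mh\lambda(h))}=e^{O(Mh\lambda(h))}.\qedhere
\]
\end{proof}

We will use the following way of sampling a column $x$ with means $p_i\in[\kappa p,p]$.
\begin{equation}\label{eq:freeze}
\parbox{0.85\textwidth}{Put each $i$ in a set $F$ independently with probability $2p_i$. Let $x$ be uniform on $F$ and zero outside $F$.}
\end{equation}

\begin{lemma}\label{lem:regular}
For suitable constants $C_0,\dots,C_3$, the first $M$ columns of $A$ form a regular matrix with probability $1-o(1)$. With the same probability, all columns of $A$ have weight at most $2d$.
\end{lemma}

\begin{proof}
Chernoff bounds give (R1) and the last claim.

Let $v$ have weight $u$, and sample a column $x$ by \eqref{eq:freeze}. The number of elements of $F$ in the support of $v$ dominates a $\mathrm{Bin}(u,2\kappa p)$ variable. Erd\H{o}s's inequality then gives, for every $t$,
\begin{equation}\label{eq:LO}
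\Pr(v\cdot x=t)\le e^{-\Omega(\min(1,up))},\qquad \Pr(v\cdot x=t)\le(2\kappa up)^{-1/2}.
\end{equation}
There are at most $(4en/u)^u$ vectors of weight $u$. Take $C_0=2\cdot10^4/\kappa$.

(R2). In case (S), $u\le8s+w_0$ implies $\min(1,up)\,r(s)=\Omega(C_1u\log m)$. The first bound in \eqref{eq:LO} therefore allows a union bound over $v$, $s$ and the position of the columns. In case (D) the same bound handles $u\le n^{1/4}$, since $r(s)\ge C_1n^{1/3}$. For $n^{1/4}<u\le8s+w_0$ there are $e^{O(s\lambda(s))}$ vectors. By the second bound, each fails with probability at most $n^{-r(s)/10}$, which suffices for large $C_1$.

(R3). For $u\ge w_0$ we have $\Pr(v\cdot x\in\{0,1\})\le\beta:=2(2\kappa up)^{-1/2}\le1/100$. So $v$ fails with probability at most $2^M\beta^{M/2}\le5^{-M}$. There are $e^{o(M)}$ vectors to consider in case (S), and the same is true of $u\le\sqrt n$ in case (D). For $u>\sqrt n$ in case (D), the failure probability is at most $n^{-M/10}$. This is $o(5^{-n})$ when $c$ is small.

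(R4). By (R3) we may assume $u<w_0$. At least $u/3$ entries of $v$ are negative. So $v\cdot x=-1$ with probability at least $(u/3)\kappa p(1-p)^{w_0}=\Omega(up)$. Thus $v$ fails with probability $e^{-\Omega(upM)}$, and $pM\gg\log n$ allows the union bound.

(R5). Since $p\le1/4$, Hoeffding's inequality shows that a given pattern of weight $w$ fails with probability at most $e^{-w/8}$. The patterns in (R5) all have $w\ge\log m$. So it is enough to show that there are at most $e^{w/16}$ of each kind with weight $w$. For concentrated patterns this follows from Lemma~\ref{lem:conc} when $C_3$ is large.

A matrix of rank $\rho$ is determined by $\rho$ rows and $\rho$ columns that cross in an invertible submatrix. In a flat pattern each of these has weight at most $\omega=w/(C_2\rho\log m)$, and necessarily $\omega\ge1$. This leaves $m^{O(\rho\omega)}=e^{O(w/C_2)}$ choices for each $\rho\le w$, which suffices when $C_2$ is large.
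\end{proof}

\paragraph{Rival factorizations.}
Fix a regular matrix $X$. A \emph{rival} is a regular $Y$ with $Y^TY=X^TX$. We identify rivals that differ only in the order of their rows. Write $X_i$ for row $i$, and put
\[
\dist(X,Y)=\min_\Pi\|X-\Pi Y\|_0/M,
\]
where $\Pi$ ranges over permutation matrices. By (R1), this distance is at most $4d$. We first show that there are few rivals at each distance.

\begin{lemma}\label{lem:count}
Let $s\in\mathcal S$. At most $Me^{2sr(s)\lambda(s)}$ rivals lie within distance $s$ of $X$. If $sr(s)<1/2$, the only one is $X$.
\end{lemma}

\begin{proof}
Write $r=r(s)$, and order the rows of each such rival so that $\|X-Y\|_0\le sM$. We claim that two of them, $Y$ and $Y'$, are equal if they agree on $r$ consecutive columns.

Let $v\neq0$ be a column of $Y-Y'$. The Gram matrices are equal, so $v$ is orthogonal to every column that $Y$ and $Y'$ share. By (R2), $\|v\|_0>8s+w_0$. Since $\|Y-Y'\|_0\le2sM$, at most $M/4$ columns differ. So $v$ is orthogonal to at least $3M/4$ columns of $Y$. As $\|v\|_0\le4d$, this contradicts (R3), and the claim follows.

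There are at least $M/(2r)$ disjoint blocks of $r$ consecutive columns. On one of them $Y$ differs from $X$ in at most $2sr$ of the $nr$ entries. By the claim, this block and these entries determine $Y$. Both statements follow.
\end{proof}

For a rival $Y$, define the set of columns that it \emph{explains}:
\[
K=\big\{x\in\{0,1\}^n:\ \|x\|_0\le2d,\text{ and }X^Tx=Y^Ty,\ \|y\|_0=\|x\|_0\text{ for some }y\in\{0,1\}^n\big\}.
\]
By \eqref{eq:inj} for $Y$, the vector $y=\Phi(x)$ is unique and $\Phi$ is additive. By \eqref{eq:inj} for $X$, the map $\Phi$ is injective. In the next two lemmas, $x$ has independent entries with arbitrary means in $[\kappa p,p]$. The first says that a rival which explains many columns is close to $X$.

\begin{lemma}\label{lem:inverse}
Suppose $\Pr(x\in K)\ge2^{-h}$ with $h\ge1$. Then
\begin{itemize}
\item[\rm(i)] $\dist(X,Y)=O(h\log^3m)$;
\item[\rm(ii)] in case \textup{(D)}, if $n^{0.9}\le h\le n$, then $\dist(X,Y)=O(h\lambda(h))$.
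\end{itemize}
\end{lemma}

\begin{proof}
Sample $x$ by \eqref{eq:freeze}. With probability at least $2^{-h-1}$, the set $F$ is \emph{good}, meaning that $K$ contains at least a $2^{-h-1}$ fraction of the cube $\{0,1\}^F$. Fix a good $F$. Theorem~\ref{thm:cube} gives an integer $h_1$ with $h\le h_1=O(h)$ and a subset $K'$ of this cube, of density at least $2^{-h_1}$. On $K'$, each coordinate of $y=\Phi(x)$ is a constant, or is a copy $x_i$ or $1-x_i$ of one $i\in F$.

Split $F$ according to the copies of each $i$. The set $F_0$ contains the indices with no copy, and $F_2$ those with at least two. The remaining indices have a single copy, at a position $\pi(i)$. Put $i$ in $F_+$ if this copy is $x_i$, and in $F_-$ if it is $1-x_i$. The map $\pi$ is injective.

\emph{Most indices have a single copy.}
Since $\Phi$ is injective, $|F_0|\le h_1$. Let $x$ be uniform in $K'$ and let $q_i=E(x_i)$. By subadditivity of entropy, all but $O(h)$ of the $q_i$ with $i\in F$ lie in $[0.4,0.6]$. Let $\Delta_i$ be the expected sum of the copies of $i$, minus $q_i$. Since $\|y\|_0=\|x\|_0$, we have $\sum_{i\in F}\Delta_i\le0$. Now $\Delta_i\ge-1$ always, $\Delta_i=0$ on $F_+$, and $\Delta_i\ge0.2$ if $i\in F_2$ and $q_i\in[0.4,0.6]$. Therefore
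\begin{equation}\label{eq:single}
|F\setminus F_+|=O(h+|F_-|).
\end{equation}

\emph{A concentrated difference.}
Define the $n\times M$ matrix $D$ by $D_i=X_i-Y_{\pi(i)}$ on $F_+$, by $D_i=X_i+Y_{\pi(i)}$ on $F_-$, and by $D_i=0$ elsewhere. Fix the coordinates of $x\in K'$ outside $F_+\cup F_-$ to their most common value. The identity $X^Tx=Y^Ty$ then says that $D^Tx$ is constant. So $\conc(D)\ge2^{-h_1}$, and $\rank(D)\le h_1$ by \eqref{eq:odlyzko}.

Let $D'\ne0$ be obtained from $D$ by setting some rows and columns to zero. At each nonzero position $(i,l)$ of $D'$, either $X_{il}=1$ or $Y_{\pi(i)l}=1$. So at least half of these positions are ones of $X$, or at least half are ones of $Y$ after the rows are moved by $\pi$. By (R5), $D'$ is not flat, and in case (D) it is not concentrated.

\emph{Proof of (i).}
Since no $D'$ is flat, each has a row or column that holds more than a $1/(C_2h_1\log m)$ fraction of its weight. Remove such lines one at a time, starting from $D$. Nothing is left after $t=O(h\log^2m)$ steps. Hence there is a set $S$ of at most $t$ columns such that, outside $S$ and apart from $t$ rows, $X_i=Y_{\pi(i)}$ on $F_+$ and $X_i=0$ on $F_-$.

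Call a row of $X$ \emph{degenerate} if, outside $S$, it is zero or equals an earlier row. We claim that there are fewer than $2b$ such rows, where $b=\lceil10t\log m\rceil$. We may assume $b\le4d$, since otherwise (i) is trivial. From $2b$ degenerate rows we obtain $b$ vectors of the form $e_i$ or $e_i-e_{i'}$, with disjoint supports, whose images under $X^T$ vanish outside $S$. Their $2^b$ subset sums have at most $(2b+1)^t<2^b$ images. This contradicts \eqref{eq:inj} and proves the claim.

In particular $|F_-|=O(h\log^3m)$. Let $U_S$ be the set of rows of $X$ that agree outside $S$ with no row of $Y$. By \eqref{eq:single}, $|F\cap U_S|=O(h\log^3m)$.

The set $S$ depends on $F$, but it has only $e^{O(h\log^3m)}$ possible values. So for one fixed $S$, the bound on $|F\cap U_S|$ holds with probability at least $e^{-O(h\log^3m)}$ over $F$. On the other hand, $E\,2^{-|F\cap U_S|}\le(1-\kappa p)^{|U_S|}$. Hence $|U_S|=O(h\log^3m/p)$.

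Nondegenerate rows outside $U_S$ agree outside $S$ with distinct rows of $Y$. Extend this matching to a permutation. By (R1), each other row contributes at most $4Mp$ errors, and each column of $S$ at most $4d$. Since $d=O(M\log m)$, the total is $O(Mh\log^3m)$.

\emph{Proof of (ii).}
We may assume $h_1\le n$, since otherwise the bound is trivial. As $D$ is not concentrated, $\|D\|_0=O(Mh\lambda(h))$. Each row of $D$ in $F_-$ has weight $\Omega(M)$, so $|F_-|=O(h\lambda(h))$.

Let $\delta_i=\min_j\|X_i-Y_j\|_0/M\in[0,1]$. By \eqref{eq:single}, every good $F$ has $\sum_{i\in F}\delta_i=O(h\lambda(h))$. Since $E\exp(-\sum_{i\in F}\delta_i)\le\exp(-\kappa p\sum_i\delta_i)$, it follows that $\sum_{i\le n}\delta_i=O(h\lambda(h))$. By (R1), the rows with $\delta_i<\kappa p/4$ have distinct nearest rows in $Y$. There are $O(h\lambda(h))$ other rows, and (ii) follows.
\end{proof}

Lemma~\ref{lem:inverse} says nothing about very close rivals. For these we use a direct argument.

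\begin{lemma}\label{lem:close}
$\Pr(x\notin K)\ge\frac\kappa8\min(1,\dist(X,Y))$.
\end{lemma}

\begin{proof}
Suppose $x$ and $x+e_i$ both lie in $K$. Then $v=\Phi(x+e_i)-\Phi(x)$ lies in $\{0,\pm1\}^n$, has sum $1$, and has weight at most $4d$. Also $Y^Tv$ is the row $X_i$. By (R4), $v$ is a standard basis vector, so $X_i$ is a row of $Y$.

Suppose $u$ rows of $X$ are not rows of $Y$. By (R1), $\dist(X,Y)\le4up$. Choose $b=\min(u,\lfloor1/(2p)\rfloor)$ of these rows, and condition on all other coordinates of $x$. On the chosen coordinates, $x$ is zero with probability at least $1/2$, and has weight one with probability at least $b\kappa p/2$. By the first paragraph, at least one of these two events is disjoint from $K$. Finally, $1/2\ge bp\ge\frac14\min(1,\dist(X,Y))$.
\end{proof}

We can now show that the algorithm is correct.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ consist of the first $M$ columns of $A$, and condition on $X$. By Lemma~\ref{lem:regular} we may assume that $X$ is regular, so the search succeeds. Let $B$ be any matrix that it can return, with first half $Y$. If all columns of $A$ have weight at most $2d$, then $B^TB=A^TA$ shows that $Y$ is a rival that explains each of the remaining $m-M\ge M$ columns. These columns are independent of each other and of $X$. We show that, with probability $1-o(1)$, no rival other than $X$ explains them all. Then $Y=X$ after reordering the rows, and \eqref{eq:inj} gives $B=A$.

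Fix $s\in\mathcal S$ and a rival at distance in $(s/2,s]$. Let $\ell=\log m$ in case (S) and $\ell=\lambda(s)$ in case (D). We claim that for a constant $c'>0$, each remaining column satisfies
\begin{equation}\label{eq:survive}
\Pr(x\in K)\le e^{-c's/\ell^3}.
\end{equation}
To see this, let $h=c_1s/\log^3m$ for a small constant $c_1$. If $h\ge1$, Lemma~\ref{lem:inverse}(i) gives $\Pr(x\in K)<2^{-h}$. If $h<1$, Lemma~\ref{lem:close} gives $\Pr(x\in K)\le e^{-\Omega(h)}$. This proves \eqref{eq:survive} in case (S). It also covers case (D) when $s\le n^{0.95}$, since then $\lambda(s)=\Omega(\log m)$. For larger $s$ in case (D), take $h=c_1s/\lambda(s)$. Then $h\lambda(h)\le c_1(2+\log(1/c_1))s$, so Lemma~\ref{lem:inverse}(ii) gives $\Pr(x\in K)<2^{-h}$ for small $c_1$.

Next we bound the number of rivals. In case (S),
\[
r(s)\lambda(s)\ell^3=O\big((d+1/p)\log^5m\big)=O\big((c+1/C)M\big).
\]
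In case (D), using $s\lambda(s)^5=O(n)$,
\[
r(s)\lambda(s)\ell^3=O\big(n^{1/3}\log^4m+n/\log n\big)=O(cM).
\]
So for small $c$ and large $C$ we have $2sr(s)\lambda(s)\le c'Ms/(2\ell^3)$. By Lemma~\ref{lem:count} and \eqref{eq:survive}, the probability that some rival at this scale explains all remaining columns is at most
\begin{equation}\label{eq:scale}
M\exp\big(-c'Ms/(2\ell^3)\big).
\end{equation}

Lemma~\ref{lem:count} also lets us assume $sr(s)\ge1/2$. In case (S) this gives $Ms/\ell^3\ge M/(2r(s)\log^3m)=\Omega(\log m/(c+1/C))$. In case (D) it gives $s=\Omega(n^{-1/3})$, and so $Ms/\ell^3\ge\sqrt m$. In both cases \eqref{eq:scale} is at most $1/m$ for suitable $c$ and $C$. There are $O(\log m)$ scales, which completes the proof.
\end{proof}

\paragraph{Beyond the threshold.}
The Gram matrix has limited entropy, so it cannot say much about a typical row among many independent ones. The informative rows of a mixture are not independent. We make them independent, in small groups, by revealing a few of their columns.

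\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=\sigma^2$ and $\nu_0=6400/\varepsilon$, and let $\gamma\in(0,1/2)$ be a small constant. Put
\[
t=\max(1,\lfloor\gamma/p\rfloor),\qquad g=\lceil\nu_0/(tp)\rceil,\qquad N=gt,\qquad\nu=Np .
\]
Then $g\le3\nu_0/\gamma$ and $\nu_0\le\nu\le\nu_0+1$. There are $N$ \emph{informative} features, with mean $p$ under label $+$ and mean $p/2$ under label $-$. All other features have mean $3p/4$. So $\|\mu_+-\mu_-\|^2=\nu p/4$. Let $z\in\{\pm1\}^m$ be the vector of labels.

(a) For a set $S$ of $N$ features, let the \emph{score} of a sample be its number of ones in $S$, minus $3\nu/4$. Choose, uniformly among the maximizers, an $S$ with the largest number of scores of absolute value at least $0.15\nu$. Label each sample by the sign of its score. This algorithm is symmetric.

Suppose a fraction $\phi$ of $S$ is informative. Given the label, the score has mean $\pm\phi\nu/4$ and variance at most $\nu$. So it is within distance less than $\nu/40$ of its mean, except with probability $\varepsilon/4$. There are at most $n^N\le e^{c(\nu_0+1)m}$ sets. For small $c$, Hoeffding's inequality shows that with probability $1-o(1)$, every $S$ has at most $\varepsilon m/2$ exceptional samples. The set with $\phi=1$ then has at least $(1-\varepsilon/2)m$ large scores, while sets with $\phi\le1/2$ have at most $\varepsilon m/2$. So the chosen set has $\phi>1/2$, and it mislabels only exceptional samples.

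(b) Split the informative rows into $g$ groups of size $t$. Give each group its own $n_0=\lfloor(n-N)/g\rfloor$ uninformative rows, and let $G_j$ be the Gram matrix of the $t+n_0$ rows of group $j$. The $G_j$ are independent given $z$, and $G$ is their sum plus independent noise. So $I(z;G)\le g\,I(z;G_1)$, where information is measured in nats.

Consider one column of the $t$ informative rows of the first group. It can be generated as the coordinatewise OR of two independent vectors. The first has independent Bernoulli$(p/2)$ entries. The second, $e$, is zero under label $-$, and has independent Bernoulli$(q)$ entries under label $+$, where $q=p/(2-p)\le p$.

Let $\pi$ be the law of $e$, and put $o=q/(1-q)$ and $o'=\frac12(1-q)^to$. For $e\ne0$ we have $\pi(e)=o'o^{\|e\|_0-1}$. Therefore the measure
\[
\pi'(e)=\pi(0)\,(o')^{\|e\|_0}
\]
satisfies $\pi'\le\pi$, and it is a multiple of a product measure. The difference $\pi-\pi'$ has no mass at zero. It has mass at most $(tq/2)^2$ on vectors of weight one, and at most $(tq)^2/4$ on heavier vectors.

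If $t\ge2$, \emph{flag} the column with probability $1-\pi'(e)/\pi(e)$. If $t=1$, never flag it. In either case a column is flagged with probability $\eta\le\gamma^2$. Given that it is not flagged, its $t$ entries are independent and identically distributed.

Let $\omega$ record the flagged columns and the entries of the $t$ rows in them. A flagged column reveals at most $\log2$ about its label. The absence of a flag changes the mean of the label by at most $\eta/(1-\eta)$. Hence $I(z;\omega)\le m(\eta\log2+\eta^2/(1-\eta))\le2\gamma^2m$.

Given $\omega$, the informative rows $a_1,\dots,a_t$ are independent. The law of $a_i$ depends only on $\omega_i$, which consists of the flags and the flagged entries of $a_i$. Let $G'$ be the Gram matrix of $a_1$ together with the $n_0$ uninformative rows. Then
\[
I(z;G_1\mid\omega)\le I(a_1,\dots,a_t;G_1\mid\omega)\le\sum_iI\big(a_i;G_1\mid\omega,(a_j)_{j\ne i}\big)=t\,I(a_1;G'\mid\omega_1).
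\]

Each uninformative row has the same law as $a_1$, namely independent Bernoulli$(3p/4)$ entries. Attach to each such row an annotation, so that the $n_0+1$ annotated rows are independent copies of $(a_1,\omega_1)$. Conditioning on the new annotations can only increase $I(a_1;G'\mid\omega_1)$, since they are independent of $(a_1,\omega_1)$. Given all annotations, the rows are independent, so their mutual informations with $G'$ sum to at most $H(G')$. By symmetry,
\[
I(a_1;G'\mid\omega_1)\le\frac{H(G')}{n_0+1}\le\frac{2g\,m^2\log(n+1)}n .
\]

The hypotheses imply $p\ge1/m$. So $n\ge Cm\log m/p$ gives $\log(n+1)/n\le3p/(Cm)$ for large $m$. Altogether,
\[
I(z;G)\le2g\gamma^2m+\frac{6g\nu m}C\le\frac{\varepsilon^2m}2,
\]
if we choose $\gamma$ small and then $C$ large.

Let $\hat z$ be the output of a geometric algorithm. If $z$ and $\hat z$ were independent, we would have $E\exp((z\cdot\hat z)^2/4m)\le\sqrt2$. The variational formula for relative entropy therefore gives $E(z\cdot\hat z)^2\le4m(I(z;G)+1)\le4\varepsilon^2m^2$. The number of errors is $(m-|z\cdot\hat z|)/2$, and its expectation is at least $(1/2-\varepsilon)m$.
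\end{proof}

Two questions remain. One is to close the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:lower} for sparse data. The other is to find the range of $n$ in which invariance also costs nothing in running time.

\end{document}
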